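# Ultrametric Clustering from Center to Median, for Every $k$ and Under Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Draganov et al. showed that $k$-center and $(k,z)$-clustering in an ultrametric can be solved for every $k$ in the time needed to sort $n$ numbers. These objectives are the two ends of a family in which one pays for the $\ell$ worst-served points. We solve any member of this family exactly, for all $k$ together, in $O(n\log^4 n)$ time. Earlier methods need quadratic time even for a single $k$. The optimal solutions are no longer always nested, but ours withdraw only $O(\log n)$ centers per value of $k$ on average. In contrast, minimizing the sum of these objectives over $\ell$ is NP-hard. We also make the optimal $(k,z)$-hierarchy fully dynamic, on trees of any depth. Inserting a point, deleting one, moving a subtree or changing $k$ by one takes $O(\log^2 n)$ worst-case time.

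## 1 Introduction

A dendrogram defines a distance on its leaves: two points are as far apart as the height at which they merge. Such distances are ultrametrics, and they make center-based clustering unusually easy. Draganov et al. [12, Theorem 4.2] proved that, in any ultrametric, optimal $k$-center, $k$-median and $k$-means solutions for all $k$ can be found in $\texttt{Sort}(n)$ time and form a hierarchy.

That theorem has two restrictions. The objective must count either the single worst point or all points, and the tree must be fixed. The standard way to interpolate between the two objectives is the *top-$\ell$* (or $\ell$-centrum) objective, which adds up the $\ell$ largest costs [23]. For example, one may want to serve the worst five percent of the data well. A known reduction [19] expresses this through up to $2n$ ordinary instances, so the theorem of [12] gives only $O(n\cdot\texttt{Sort}(n))$ time.

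**Our results.** We lift each restriction.

| Task | Obtainable from [12] | This paper |
|---|---|---|
| Top-$\ell$, any given $\ell$, all $k$ | $O(n\cdot\texttt{Sort}(n))$ | $O(n\log^4 n)$ |
| Top-$\ell$, any given $k$, all $\ell$ | $O(n\cdot\texttt{Sort}(n))$ | $O(n\log^4 n)$ |
| Center changes across these solutions | $O(n^2)$ | $O(n\log n)$ |
| Restoring a $(k,z)$-optimum after an edit | $\texttt{Sort}(n)$ | $O(\log^2 n)$ |

The first three rows are Theorem 4.1 and the last is Theorem 5.1. All algorithms are exact and deterministic. Proposition 4.2 gives two limits: exact nestedness fails already for $\ell=2$, and nonnegative combinations of top-$\ell$ objectives are NP-hard in ultrametrics.

## 2 Related Work

**Ultrametrics.** Cohen-Addad et al. [10] solve $k$-median for all $k$ in 2-hierarchically separated trees (2-HSTs), and Beer et al. [5] solve $k$-center in the density-connectivity ultrametric. We view the sum objective as choosing $k$ leaves that span the longest subtree. In phylogenetics, greedy choice is known to solve that problem [20, 22]. The exchange property behind this belongs to discrete convex analysis [17]. Lemmas A.1 and A.2 are forms of these known facts, proved here with the tie-breaking that we need.

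**Top-$\ell$ Clustering.** Tamir [23] gave polynomial algorithms on trees, and Kalcsics [16] obtained $O(k\ell^2n^2)$ time for centers at nodes. The threshold formula that we start from appears in Ogryczak and Tamir [19]. General ordered objectives have a $(2+\epsilon)$-approximation on trees [3] and constant-factor approximations in general metrics [8, 9].

**Dynamic Clustering.** In general metrics, constant-factor approximations of $k$-median can be maintained in $\tilde O(k)$ update time [6, 13]. Maintaining a single-linkage dendrogram is a separate problem [11]. We take the changes to the tree as input.

Besides [12], the closest work is Goranci et al. [4, Lemma 5.2]. They maintain the center ordering of [10] explicitly, in $\tilde O(1)$ amortized time per leaf update, on 2-HSTs of logarithmic height. Our dynamic theorem assumes nothing about height, separation or aspect ratio. It is also worst-case and allows subtrees to move. For top-$\ell$ clustering in ultrametrics we know of no earlier subquadratic exact algorithm for general $k$ and $\ell$.

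## 3 Ultrametrics and Their Trees

We use the setting of [12]. A *relaxed ultrametric* on a set $L$ of $n\ge2$ points is a symmetric function $d\ge0$ with $d(x,y)\le\max\{d(x,x'),d(x',y)\}$ for all $x,x',y$. Self-distances may be positive.

It is given as an *LCA-tree* $T$. This is a tree with root $r$, leaf set $L$, and node values $d(v)\ge0$ that do not decrease towards the root. The distance $d(x,y)$ is the value of the lowest common ancestor $x\lor y$. We assume that every internal node has two children, which can be arranged in linear time by suppressing and duplicating nodes.

Write $d(x,C)=\min_{c\in C}d(x,c)$. A *loss* is a nondecreasing function $\varphi\ge0$ that can be evaluated in constant time, such as $\varphi(s)=s^z$. Running times are for the real RAM.

## 4 Top-$\ell$ Clustering in Ultrametrics

For a nonempty set of centers $C\subseteq L$, let
$$\mathrm{Top}_\ell(C)=\text{the sum of the $\ell$ largest of the $n$ numbers }\varphi(d(x,C)),\quad x\in L .$$
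With $\varphi(s)=s^z$, the case $\ell=1$ is $k$-center and the case $\ell=n$ is $(k,z)$-clustering.

A *chain* is a sequence of distinct pairs $(k_1,\ell_1),\dots,(k_q,\ell_q)$ in $[n]^2$ that is nondecreasing in both coordinates. Fixing $\ell$ and taking all $k$ gives a chain, and so does fixing $k$ and taking all $\ell$. Our main result is the following.

**Theorem 4.1.** *Given an LCA-tree on $n$ points, a loss and a chain, one can find in $O(n\log^4n)$ time sets $S_1,\dots,S_q$, together with their costs, such that $S_j$ minimizes $\mathrm{Top}_{\ell_j}$ among all sets of $k_j$ centers. They satisfy*
$$\sum_{j<q}|S_j\setminus S_{j+1}|\le n\log_2(2n),$$
*and are output as $S_1$ followed by the successive differences.*

**Proof Overview.** Raise every node value below a threshold $t$ to $t$. For a suitable $t$, the $k$-median optimum of the raised tree is a top-$\ell$ optimum of the original. The best threshold moves monotonically along a chain. It therefore suffices to make $O(\log n)$ *sweeps*, in each of which $t$ rises and $k$ falls.

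The main step is to show that the optimum undergoes only $O(n\log n)$ swaps in a whole sweep. Consider the number of points within distance $t$ of a center. Every swap lowers this number. It rises when an uncovered ball merges with a covered one, and at that moment optimality forces the uncovered ball to be the smaller of the two. Each point lies in the smaller ball at most $\log_2n$ times. Precomputed upper envelopes then let us find each swap in $O(\log^2n)$ amortized time. Appendix A has the details.

For nested solutions the sum in Theorem 4.1 would be zero. This cannot be achieved in general, and the theorem does not extend to all ordered objectives unless P = NP.

**Proposition 4.2.** *Let $\varphi$ be the identity.*

1. *There is an ultrametric on seven points in which, for $\mathrm{Top}_2$, no optimal solutions for $k=2$ and $k=3$ have nested centers or nested partitions.*
2. *Minimizing $\sum_{\ell=1}^n\mathrm{Top}_\ell(C)$ over sets of $k$ centers is NP-hard in ultrametrics with polynomially bounded integer distances.*

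## 5 Maintaining the Hierarchy

Now give each point a mass $w(x)>0$ and consider the objective $\sum_xw(x)\varphi(d(x,C))$. An *edit* replaces the tree by another LCA-tree. It *touches* a node if it creates or deletes that node, or changes its parent, children, mass, value, or parent's value.

Inserting or deleting a point, changing a mass or a value, and moving a whole subtree each touch $O(1)$ nodes. We assume that $1\le k\le n$ throughout. For an edit, $n$ in the running time is the larger of the sizes before and after.

**Theorem 5.1.** *There is a data structure with $O(n)$ space and $O(n\log n)$ preprocessing time that represents optimal center sets $C_1\subset\dots\subset C_n$ whose partitions form a hierarchy. It holds $C_k$ and its cost explicitly for a current level $k$. In the worst case it takes*

1. *$O(\log^2n)$ time to change $k$ by one, and*
2. *$O(s\log^2n)$ time for an edit that touches $s$ nodes.*

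*Inserting, deleting or reweighting one point replaces at most one center of $C_k$.*

In particular, by resting at level $1$, one can list the first $k$ centers of the current optimal hierarchy in $O(k\log^2n)$ time, for any $k$ chosen after the edits.

**Proof Overview.** After an edit we close $O(s)$ centers near the touched nodes, greedily open centers until there are $k+s$, and greedily close $s$ of them. The difficulty is in making the greedy choices, because one new point can alter the benefit of $\Omega(n)$ candidates by different amounts. Within a block of a top tree, however, each benefit is an affine function of the mass hanging below the block. When two blocks are joined, their slopes lie in separated ranges, so a single crossing point describes which block offers the better candidate. Appendix B has the details.

## 6 Conclusions and Limitations

Exact clustering of an ultrametric for all $k$ takes near-linear time throughout the range from $k$-center to $(k,z)$-clustering, and the $(k,z)$-hierarchy can be maintained under edits. For $\ell\in\{1,n\}$ on a fixed tree, the $\texttt{Sort}(n)$ algorithm of [12] remains faster, and we do not claim that our logarithmic factors are optimal. Theorem 4.1 relies on unit masses. Theorem 5.1 treats the sum objective and moves between levels one at a time.

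## A Proofs for Section 4

### A.1 Overview and Notation

We first rewrite the sum objective as the length of a subtree (A.2). We then bound the number of swaps in a sweep (A.3), implement a sweep (A.4), and search for the best thresholds (A.5). Proposition 4.2 is proved in A.6.

**Notation.** Applying $\varphi$ to all node values gives another LCA-tree, so from now on $\varphi$ is the identity. Let $L(v)$ be the set of leaves below $v$ and $W(v)$ their total mass. A node counts as its own ancestor. A set $C$ *marks* $v$ if it meets $L(v)$. We write $C-c+y$ for $(C\setminus\{c\})\cup\{y\}$.

To break ties, give the leaves distinct positive integers $\mathrm{id}(y)$, put $\mathrm{id}(v)=0$ for internal nodes, and let $\varepsilon>0$ be infinitesimal. Each comparison asks for the sign of a constant-degree polynomial in $\varepsilon$, which its lowest nonzero coefficient decides. Any finite computation thus agrees with the one for all sufficiently small real $\varepsilon$.

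### A.2 Clustering as a Longest Subtree

Define *lengths* by $\lambda(r)=0$ and, for $v\ne r$,
$$\lambda(v)=W(v)\,\bigl(d(\mathrm{parent}(v))-d(v)\bigr)+\varepsilon\,\mathrm{id}(v).$$
Let $P(C)$ be the total length of the nodes marked by $C$. The distance $d(x,C)$ is the value of the lowest marked ancestor of $x$. Hence the differences $d(\mathrm{parent}(v))-d(v)$ over the marked ancestors $v\neq r$ of $x$ sum to $d(r)-d(x,C)$. For nonempty $C$ this gives
$$\sum_xw(x)\,d(x,C)-\varepsilon\sum_{c\in C}\mathrm{id}(c)=W(r)\,d(r)-P(C).\tag{1}$$
A $k$-set that maximizes $P$ is therefore an optimal solution. With respect to $C$, put $\mathrm{gain}(y)=P(C+y)-P(C)$ and $\mathrm{loss}(c)=P(C)-P(C-c)$. Removing centers never lowers a gain.

Let $H(v)$ be the largest length of a path from $v$ down to a leaf, both ends included. Let $\mathrm{best}(v)$ be that leaf, which is unique because of the ids. The paths $Q_y=\{v:\mathrm{best}(v)=y\}$ partition the nodes. Let $G(y)$ be the length of $Q_y$. Sort these lengths as $g_1>\dots>g_n$, and let $C_k$ consist of the $k$ leaves with largest $G$.

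**Lemma A.1.**

*(a) $C_k$ is the unique $k$-set that maximizes $P$. It contains $\mathrm{best}(v)$ for every node $v$ that it marks, and $P(C_k)=g_1+\dots+g_k$.*

*(b) The number of leaves with $G(y)\ge\tau$ equals the number of minimal (lowest) nodes of $\{v:H(v)\ge\tau\}$. Lowering lengths does not increase any $g_k$.*

*Proof.* (a) Let $C$ be a maximizer, and suppose $v$ is a lowest marked node with $\mathrm{best}(v)\notin C$. Then $v$ is internal. Its child $u$ with $\mathrm{best}(u)=\mathrm{best}(v)$ is unmarked. So the other child $u'$ is marked, and $\mathrm{best}(u')\in C$. Replacing $\mathrm{best}(u')$ by $\mathrm{best}(v)$ adds $H(u)$ and removes at most $H(u')<H(u)$, a contradiction.

Thus $C$ marks exactly the paths $Q_y$ with $y\in C$, and $P(C)=\sum_{y\in C}G(y)$. Since $P(C_k)\ge g_1+\dots+g_k$, we get $C=C_k$.

(b) If $G(y)\ge\tau$, the lowest node of $Q_y$ with $H\ge\tau$ is minimal, since the path continues through the child with larger $H$. Every minimal node $v$ arises in this way, from $y=\mathrm{best}(v)$. The number of minimal nodes of a set is also the size of its largest antichain, which cannot grow when the set shrinks. ∎

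Assign each point to $\mathrm{best}(p)$, where $p$ is its lowest marked ancestor. This is a nearest center. Passing from $C_k$ to $C_{k+1}$ marks one more path $Q_y$, and the points below the top of $Q_y$ leave their common cluster for $y$. This recovers the hierarchy of [12].

**Lemma A.2.** *If $|C|=|C'|$, the elements of $C\setminus C'$ can be paired with those of $C'\setminus C$ so that every pair $(c,y)$ satisfies*
$$P(C-c+y)+P(C'-y+c)\ge P(C)+P(C')$$
*for any nonnegative lengths. If $C'=C_k$, every pair satisfies $P(C-c+y)>P(C)$.*

*Proof.* Visit the nodes from the leaves upward. At each node, pair up unpaired elements below it for as long as both kinds remain.

Suppose $L(v)$ contains exactly one element of a pair, say $y$. Then $y$ was left unpaired at $v$, so $|C'\cap L(v)|>|C\cap L(v)|$. The exchange moves one unit from the larger count to the smaller, which cannot reduce the number of nonzero counts. The case of $c$ is symmetric, and other nodes are unaffected. Summing with weights $\lambda(v)$ proves the inequality. The last claim follows because $P(C_k-y+c)<P(C_k)$. ∎

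### A.3 A Sweep Has Few Swaps

For the rest of Appendix A all masses are $1$. Let $t_1<\dots<t_m$ be the distinct node values, where $m<2n$. Let $T_t$ be the tree with values $\max\{d(v),t\}$, so that $T_{t_1}=T$. We write $P_t$, $G_t$, $g_k(t)$ and $C_k(t)$ for the quantities in $T_t$.

A *sweep* is a sequence of states $(i,k)$ that starts at $(1,n)$. Each step either increases $i$ by one or decreases $k$ by one. The solution at state $(i,k)$ is $C_k(t_i)$.

**Choosing the ids.** Order the children of each node so that the right child has at least as many leaves as the left. Number the leaves $1,\dots,n$ from left to right. The nodes $\gamma_y=y\lor(y+1)$, for $y<n$, list every internal node once. Sort the internal nodes by value, with descendants first among equal values. Let $\mathrm{id}(y)$ be the rank of $\gamma_y$, and let $\mathrm{id}(n)=n$.

Call $y$ *alive at $t$* if $y=n$ or $d(\gamma_y)\ge t$. Let $N_i$ be the set of leaves alive at $t_i$, and let $n_i=|N_i|$. These are the $n_i$ leaves with the largest ids. We use three facts.

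**(F1)** *If $d(p)\le t$, then $\mathrm{best}(p)$ in $T_t$ is the rightmost leaf of $p$.* All lengths strictly below $p$ consist of the id term alone. The rightmost leaf has the largest id in $L(p)$: it is $n$ or its node $\gamma$ lies strictly above $p$, while the nodes $\gamma$ of the other leaves lie in the subtree of $p$.

**(F2)** *If $k\ge n_{i+1}$, both $C_k(t_i)$ and $C_k(t_{i+1})$ consist of the $k$ leaves with the largest ids. If $k\le n_{i+1}$, both lie in $N_{i+1}$.* Indeed, a leaf $y\notin N_{i+1}$ has $d(\gamma_y)\le t_i$. For $t\ge t_i$, (F1) shows that $Q_y$ ends strictly below $\gamma_y$, so $G_t(y)=\varepsilon\,\mathrm{id}(y)$. Every leaf $x$ has $G_t(x)\ge\varepsilon\,\mathrm{id}(x)$. So the leaves outside $N_{i+1}$ come last, in order of decreasing id.

**(F3)** *Two leaves $x<y$ alive at $t$ satisfy $d(x,y)\ge t$*, because $x\lor y$ is an ancestor of $\gamma_x$.

Counting breakpoints through integer slopes is a standard idea in parametric optimization. Here the slope moves in both directions, and the next lemma bounds its total rise.

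**Lemma A.3.** *In any sweep, the sum of $|C_k(t_{i+1})\setminus C_k(t_i)|$ over all steps $(i,k)\to(i+1,k)$ is at most $n\log_2(2n)$.*

*Proof.* Let $\mathrm{cov}_i(C)=|\{x:d(x,C)\le t_i\}|$. By (1),
$$P_{t_i}(C)=P_{t_{i+1}}(C)+(t_{i+1}-t_i)\,\mathrm{cov}_i(C).\tag{2}$$
Fix a step and put $C=C_k(t_i)$ and $C'=C_k(t_{i+1})$. We claim that
$$|C'\setminus C|\le\mathrm{cov}_i(C)-\mathrm{cov}_i(C').\tag{3}$$
By (F2), either $C=C'$ or both sets lie in $N_{i+1}$. By (F3), no point is within $t_i$ of two leaves of $N_{i+1}$, so $\mathrm{cov}_i$ is additive on subsets of $N_{i+1}$. Take the pairs of Lemma A.2. For each pair $(c,y)$, swapping $c$ for $y$ in $C$ increases $P_{t_{i+1}}$. It decreases $P_{t_i}$, since $C$ is the unique maximizer. By (2) and integrality, $\mathrm{cov}_i(\{y\})\le\mathrm{cov}_i(\{c\})-1$. Summing over the pairs gives (3).

Use $\mathrm{cov}_i(C_k(t_i))\ge0$ as the potential of state $(i,k)$. Decreasing $k$ does not raise it. A step that increases $i$ first lowers it by at least $|C'\setminus C|$, by (3). It then raises it by the number of points $x$ with $d(x,C')=t_{i+1}$.

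Let $p$ be the lowest marked ancestor of such a point $x$, so that $d(p)=t_{i+1}$. If $p=x$, charge the rise to $x$. These charges and the initial potential $|\{x:d(x)=t_1\}|$ total at most $n$.

Otherwise, Lemma A.1(a) and (F1) show that the rightmost leaf of $p$ is in $C'$. So $x$ lies below the left child of $p$. Charge the rise to the pair $(x,p)$, which is charged only at the threshold $d(p)$. The number of leaves at least doubles from a left child to its parent, so each $x$ is in at most $\log_2n$ such pairs. The potential can therefore fall by at most $n+n\log_2n$ in total. ∎

### A.4 Implementing a Sweep

Fix a threshold $t$ and a set $C$ of leaves alive at $t$. Let $A_t(v)$ be the total length in $T_t$ of the ancestors of $v$. For internal $v$ put $B(v)=A_{t_1}(v)$, which does not increase towards the root. If $d(v)\ge t$, then $A_t(v)=B(v)$. By (F3), this applies to the lowest common ancestor of any two alive leaves. Adding the centers from left to right gives
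$$P_t(C)=\sum_{c\in C}A_t(c)-\sum_{c<c'\text{ consecutive in }C}B(c\lor c').\tag{4}$$

For each consecutive pair $c<c'$, cut the leaf sequence between the leaves $j$ and $j+1$ for which $\gamma_j=c\lor c'$. Each resulting interval contains one center, and we call it that center's *territory*.

If $y\ne c$ is in the territory of $c$, then the lowest marked ancestor of $y$ is $y\lor c$. To see this, suppose $y>c$. Centers to the left of $c$ meet $y$ no lower than $c$ does. If there is a next center $c'$, then $y$ and $c$ both lie below the left child of $c\lor c'$, and no later center does. The case $y<c$ is symmetric. For alive $y$ we obtain
$$\mathrm{gain}(y)=A_t(y)-B(y\lor c),\qquad \mathrm{loss}(c)=A_t(c)-\max_{c'}B(c\lor c').\tag{5}$$
Here $c'$ ranges over the at most two neighbors of $c$ in $C$, and the maximum is $0$ if there are none.

We need three queries, none of which changes $C$.

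- **Add** returns an alive non-center of largest gain.
- **Drop** returns a center of smallest loss.
- **Misplaced** returns a center $c$ whose territory contains an alive $y$ with $A_t(y)>A_t(c)$, if there is one.

**Lemma A.4.** *After $O(n\log^2n)$ preprocessing, these queries, reading $P_t(C)$, and opening or closing a center take $O(\log^2n)$ amortized time each. Advancing through all thresholds, closing centers as they cease to be alive, takes $O(n\log^3n)$ further time in total.*

*Proof.* We use two geometric results. The upper envelope of $s$ segments has $O(s\,\alpha(s))$ pieces, where $\alpha$ is the inverse Ackermann function [21], and can be computed in $O(s\log s)$ time [15]. A set of $O(n)$ lines supports insertion, deletion, and finding the highest or lowest line at a given abscissa in $O(\log n)$ amortized time [7].

*Envelopes.* The function $t\mapsto A_t(y)$ is constant for $t\le d(y)$. If $v$ is an ancestor of $y$ with parent $p$ and $d(v)\le t\le d(p)$, it equals
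$$B(p)+|L(v)|\,(d(p)-t)+\varepsilon\,\mathrm{id}(y).$$
While $y$ is alive, we only need the nodes $v$ whose rightmost leaf is $y$. So these functions, restricted to the lifetimes of their leaves, consist of $O(n)$ segments in total. We evaluate only at thresholds. We may therefore assign each threshold of a lifetime to one segment and place segment ends off the thresholds.

For each dyadic interval $I=[a,b]$ of leaves, precompute three envelopes, each a maximum over the alive $y\in I$:
$$E_I(t)=\max_y A_t(y),$$
$$E_I^-(t)=\max_y\bigl(A_t(y)-B((a-1)\lor y)\bigr),\qquad E_I^+(t)=\max_y\bigl(A_t(y)-B(y\lor(b+1))\bigr).$$
Omit $E_I^-$ if $a=1$ and $E_I^+$ if $b=n$. Each piece records its leaf. The envelopes do not depend on $C$. They have $O(n\,\alpha(n)\log n)$ pieces in total and take $O(n\log^2n)$ time to build.

*Queries.* For each center $c$, split the rest of its territory into $O(\log n)$ dyadic intervals. Let $I=[a,b]$ be one of them, with $a>c$. For $y\in I$, the node $c\lor y$ is the higher of $c\lor a$ and $(a-1)\lor y$. By (5), the largest gain in $I$ is
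$$\max\{E_I(t)-B(c\lor a),\ E_I^-(t)\}.$$
Intervals to the left of $c$ are symmetric, using $E_I^+$.

We keep three dynamic sets of lines, always taking the piece of each function that is valid at the current threshold. The first holds the two lines above for every interval in use that has an alive leaf. The second holds $\mathrm{loss}(c)$ for every center. The third holds $E_I(t)-A_t(c)$ for the same intervals as the first. They answer Add, Drop and Misplaced respectively. If $C$ is empty, $E_{[1,n]}$ answers Add. We also keep the sum (4) as a single line, and keep $C$ in a balanced search tree.

*Updates.* Opening or closing a center affects the territories and losses of at most three centers. This costs $O(\log n)$ line updates and static lowest-common-ancestor queries.

To advance the threshold, we process the ends of pieces in sorted order. A change of piece in an envelope costs $O(1)$ line updates, because at most one center uses its interval. A change of piece in $A_t(c)$ costs $O(\log n)$ line updates, and so does closing a center that ceases to be alive. These last two events occur $O(n)$ times. The total time is $O(n\,\alpha(n)\log^2n)$. ∎

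To restore optimality after the threshold advances, we repeat the following *round*.

1. Let $c$ be the answer to Misplaced. If there is none, let $c$ be the answer to Drop.
2. Close $c$, let $y$ be the answer to Add, and reopen $c$. If $y=c$, stop.
3. Open $y$, and then close the answer to Drop.

The last part of the next proof adapts the minimizer-cut argument for M-convex functions [17].

**Lemma A.5.** *Suppose $|C|=k$, and both $C$ and $C^*=C_k(t)$ consist of alive leaves. If $C=C^*$, the round stops. Otherwise it replaces an element of $C\setminus C^*$ by an element of $C^*\setminus C$.*

*Proof.* Write $P=P_t$. If $C=C^*$, uniqueness gives $y=c$. So let $C\ne C^*$. We first show that swapping $c$ for some alive leaf increases $P$.

Suppose $c$ is misplaced, with witness $y_0$. Swapping $c$ for $y_0$ preserves the left-to-right order of the centers. For a neighbor $c'$ of $c$, the cut belonging to $c\lor c'$ separates $y_0$ from $c'$. Hence $y_0\lor c'$ is an ancestor of $c\lor c'$. No subtracted term of (4) grows, so $P$ increases.

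Suppose no center is misplaced. Lemma A.2 gives an improving swap $(c_0,y_0)$ with $y_0\in C^*$. Let $p$ be the lowest marked ancestor of $y_0$. If $c_0$ were the only center below $p$, then $L(p)$ would contain no cut, and $y_0$ would be in the territory of $c_0$. The swap would then change $P$ by $A_t(y_0)-A_t(c_0)\le0$, a contradiction. So $p$ stays marked without $c_0$, and the swap changes $P$ by $\mathrm{gain}(y_0)-\mathrm{loss}(c_0)>0$. Therefore
$$P(C-c+y_0)-P(C)\ge\mathrm{gain}(y_0)-\mathrm{loss}(c)\ge\mathrm{gain}(y_0)-\mathrm{loss}(c_0)>0 .$$

In both cases step 2 finds $y\ne c$. If $y\notin C^*$, apply Lemma A.2 to $C-c+y$ and $C^*$. It pairs $y$ with an alive leaf that is a strictly better addition to $C-c$, contradicting the choice of $y$. So $y\in C^*$.

Let $c'$ be the center closed in step 3. If $c'\in C^*$, apply Lemma A.2 to $C+y-c'$ and $C^*$. It pairs $c'$ with some $c''$ such that $P(C+y-c'')>P(C+y-c')$, contradicting the choice of $c'$. So $c'\notin C^*$. ∎

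Let $F(i,k)=\min_{|C|=k}\sum_x\max\{d(x,C),t_i\}$ be the optimal sum cost in $T_{t_i}$.

**Lemma A.6.** *For any sweep, the values $F(i,k)$ at all its states and all changes to $C_k(t_i)$ can be computed in $O(n\log^3n)$ time.*

*Proof.* Store $C_k(t_i)\cap N_i$ in the structure of Lemma A.4, starting with all leaves. By (F2) and Lemma A.1(a), the omitted centers are determined by their ids and contribute only multiples of $\varepsilon$ to $P_{t_i}$. So (1), evaluated at $\varepsilon=0$, gives $F(i,k)$.

To decrease $k$ when $k>n_i$, discard the center of smallest id, which is not stored. When $k\le n_i$, close the answer to Drop. This is correct because $C_{k-1}(t_i)\subset C_k(t_i)$ is the unique maximizer of its size.

To increase $i$, advance the structure. If $k\ge n_{i+1}$, the solution is unchanged by (F2). Otherwise the old and new solutions are both alive, and we run rounds until one stops. By Lemmas A.3 and A.5, the whole sweep has $O(n\log n)$ rounds. Each takes $O(\log^2n)$ amortized time. ∎

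### A.5 Proving Theorem 4.1

For any real $t$, the sum of the $\ell$ largest of $a_1,\dots,a_n$ is at most $\ell t+\sum_h\max\{a_h-t,0\}$. Equality holds when $t$ is the $\ell$-th largest [19]. Every $d(x,C)$ is a node value, so
$$\mathrm{Top}_\ell(C)=\min_i\Bigl(\sum_x\max\{d(x,C),t_i\}-(n-\ell)\,t_i\Bigr).$$
Put $M[j,i]=F(i,k_j)-(n-\ell_j)t_i$, and let $i_j$ be the smallest index at which row $j$ attains its minimum. Exchanging the minima over $C$ and $i$ shows that $M[j,i_j]$ is the optimal cost for $(k_j,\ell_j)$, and that $S_j=C_{k_j}(t_{i_j})$ attains it.

By (1) and Lemma A.1(a), evaluated at $\varepsilon=0$,
$$M[j+1,i]-M[j,i]=(\ell_{j+1}-\ell_j)\,t_i-\sum_{k_j<k\le k_{j+1}}g_k(t_i).$$
No length in $T_t$ increases with $t$. By Lemma A.1(b), this difference is therefore nondecreasing in $i$. For $i>i_j$ it follows that
$$M[j+1,i]-M[j+1,i_j]\ge M[j,i]-M[j,i_j]\ge0.$$
Hence $i_{j+1}\le i_j$.

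We now use the usual divide and conquer for monotone row minima [1], processing one level of the recursion at a time. In each phase, take the middle row of every maximal block of unsolved rows. Its minimizer lies between those of the adjacent solved rows, where we set $i_0=m$ and $i_{q+1}=1$. List the entries to be inspected by decreasing $j$, and within a row by increasing $i$. Along this list $i$ never decreases and $k_j$ never increases, so one sweep visits all of them.

Since $q<2n$, there are $O(\log n)$ phases. By Lemma A.6 they take $O(n\log^4n)$ time.

One last sweep visits the states $(i_q,k_q),\dots,(i_1,k_1)$ and records the differences between consecutive solutions. Every element of $S_j\setminus S_{j+1}$ enters during a step that increases $i$, between the visits to $S_{j+1}$ and $S_j$. Lemma A.3 gives the stated bound. ∎

### A.6 Proving Proposition 4.2

**Part 1.** Take three pairs of points, with distance $1$ within a pair and $4$ between pairs. Add a point $x$ at distance $6$ from all others.

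For $k=2$, sets that contain $x$ cost $8$ and all other sets cost $10$. So $x$ is a center and $\{x\}$ is a cluster. For $k=3$, one center in each pair costs $7$, while a set that contains $x$ misses a pair and costs $8$. So $x$ is not a center and shares its cluster with another point.

**Part 2.** We reduce from unweighted Max-Cut, which is NP-hard [14]. For integer distances, let $U_h=|\{x:d(x,C)>h\}|$. The objective equals $\sum_{h\ge0}\psi(U_h)$, where
$$\psi(U)=\sum_{\ell=1}^n\min\{\ell,U\}=\bigl(n+\tfrac12\bigr)U-\tfrac12U^2$$
is increasing on $[0,n]$.

Take a graph with vertices $1,\dots,k$ and arbitrarily oriented edges $1,\dots,R$. Let $(s_1,s_2,s_3,s_4)=(1,-1,-1,1)$. For an edge $e$, an index $a\in[4]$ and $h=4(e-1)+a$, let $\delta_i(h)$ be $s_a$ if $i$ is the head of $e$, $-s_a$ if it is the tail, and $0$ otherwise. Put $\delta_i(0)=0$.

For every vertex $i$ and sign $\sigma\in\{\pm1\}$, make a group of points. It has one *core* point at level $0$, and $3+\sigma(\delta_i(h)-\delta_i(h-1))\ge1$ points at each level $h\in[4R]$. Distinct points of a group have distance equal to the larger of their levels. The ball of radius $h\le4R$ around the core thus has $1+3h+\sigma\delta_i(h)$ points. The two groups of a vertex are at distance $4R+1$. Groups of different vertices are at distance $n^2(4R+1)+1$. This is an ultrametric on $n=O(kR)$ points.

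A solution with a center for every vertex costs at most $n^2(4R+1)$, and any other solution costs more. So an optimal $k$-set has exactly one center per vertex. Moving a center to the core of its group does not increase any $U_h$. We may therefore identify solutions with sign vectors $(\sigma_1,\dots,\sigma_k)$.

For such a solution, $U_0=n-k$ and $U_h=0$ for $h>4R$. Put $\xi_e=\sigma_{\mathrm{head}(e)}-\sigma_{\mathrm{tail}(e)}$ and $\nu_h=n-k(1+3h)$. For $h=4(e-1)+a$ we have $U_h=\nu_h-s_a\xi_e$, and hence
$$\psi(U_h)=\psi(\nu_h)-s_a\xi_e\,\psi'(\nu_h)-\tfrac12\xi_e^2 .$$
Since $\psi'(\nu_h)$ is affine in $h$, the middle terms cancel over the four levels of $e$. Also $\xi_e^2=4$ if $e$ is cut and $\xi_e=0$ otherwise. The objective is therefore a constant minus eight times the size of the cut. ∎

## B Proofs for Section 5

We use the notation of A.1 and A.2, with general masses. Each point receives a new id when it is inserted and keeps it. The query Add now ranges over all non-centers.

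### B.1 Greedy Choices Under Edits

**Lemma B.1.** *With $O(n)$ space and $O(n\log n)$ preprocessing, one can maintain $T$ and an arbitrary set $C$ with the following worst-case times. Add, Drop, reading $P(C)$, and opening or closing a center take $O(\log^2n)$. An edit that touches $s$ nodes takes $O(s\log^2n)$.*

*Proof.* Put a vertex $\rho$ above the root, and identify each node of $T$ with the edge to its parent.

*Blocks.* We use top trees [2, Theorem 1], calling their clusters *blocks*. A block is a connected set of edges with at most two boundary vertices. A vertex of a block is a boundary vertex if it is exposed or meets an edge outside the block. A top tree is a binary tree of blocks, of height $O(\log n)$ and linear size. Its leaves are the single edges and its root is the whole tree. Each non-leaf block is the union of its two children, which share exactly one vertex. Linking, cutting and exposing take $O(\log n)$ worst-case time and replace $O(\log n)$ blocks.

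We keep $\rho$ exposed. Then the top vertex of every block $K$ is a boundary vertex, so $K$ has at most one other, its *bottom*. The *spine* of $K$ is the path from bottom to top, and is empty if there is no bottom. The rest of the tree affects $K$ through two parameters: the mass $\mu$ and the number $j$ of centers that lie outside $K$ and below its bottom. We cap $j$ at $2$.

*Stored data.* A block stores its mass $W(K)$ and its number of centers. For each $j$ it stores the total length of its marked edges, which is affine in $\mu$. Call an edge an *$a$-edge* if exactly $a$ centers lie below it. For each $a\in\{0,1\}$ and $j\in\{0,1,2\}$, the block also stores two functions.

- $Y_K(\mu)$ is the total length of the $a$-edges on the spine. It is affine, with slope $\sigma_K\ge0$.
- $Z_K(\mu)$ is an extremum of the total length of the $a$-edges between a leaf in $K$ and the top of $K$. For $a=0$ it is the maximum over non-centers. For $a=1$ it is the minimum over centers.

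At the root block, the two versions of $Z_K$ answer Add and Drop. Only spine edges depend on $\mu$, so each affine function in the extremum has slope in $[0,\sigma_K]$. We regard all these functions as defined on $\mathbb R$.

*Joining.* Let $K=K_1\cup K_2$. Either the bottom of $K_1$ is the top of $K_2$, or the two blocks share their top and one of them, say $K_1$, has no bottom. In both cases $Z_K$ is the maximum or minimum of
$$f(\mu)=Z_{K_1}(\mu+W(K_2)),\qquad g(\mu)=Y_{K_1}(\mu+W(K_2))+Z_{K_2}(\mu).$$
Here the parameter $j$ of $K_1$ is increased by the number of centers in $K_2$. The affine data are added with the same substitutions. If $K$ has no bottom, we evaluate at $\mu=j=0$, store the resulting constants with their witnesses, and set $Y_K=0$.

All slopes of $f$ are at most $\sigma_{K_1}$, and all slopes of $g$ are at least $\sigma_{K_1}$. So $g-f$ is nondecreasing. Either $Z_K$ equals one of $f,g$ everywhere, or it switches between them at one crossing point. The first case includes a child with no eligible leaf. We store which case holds, along with any crossing point and the value there.

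This represents $Z_K$ by a search tree of depth $O(\log n)$ whose leaves are affine functions with witnesses. While descending, we accumulate a shift of the argument and an added affine function in constant time per step. Evaluation thus takes $O(\log n)$ time.

*Finding the crossing.* We descend both search trees together, in the manner of Overmars and van Leeuwen [18]. Subtract $\sigma_{K_1}\mu$ from both functions, so that $f$ is nonincreasing and $g$ is nondecreasing. Maintain a closed interval $J$, initially $\mathbb R$, such that $g\le f$ at its left end and $g\ge f$ at its right end whenever these ends are finite. Also maintain a node of each search tree whose function agrees with $f$, respectively $g$, on $J$.

If a current node is not a leaf and has no breakpoint in the interior of $J$, move to the child that is valid on $J$. Otherwise, unless both are leaves, let $\mu_f$ and $\mu_g$ be their breakpoints. If one is a leaf, use the other's breakpoint for both.

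- If $f(\mu_f)\le g(\mu_g)$, then $g\ge f$ at $\max\{\mu_f,\mu_g\}$, which becomes the right end of $J$.
- Otherwise $g<f$ at $\min\{\mu_f,\mu_g\}$, which becomes the left end of $J$.

In either case a breakpoint leaves the interior of $J$, so a descent follows. After $O(\log n)$ steps both functions are affine on $J$, and we solve for the crossing. If there is none in $J$, the invariant and monotonicity show that one function dominates everywhere. A join therefore takes $O(\log n)$ time.

*Updates.* To open or close a center, recompute the $O(\log n)$ blocks that contain its edge. For an edit, perform $O(s)$ cuts and links and expose $\rho$. Then recompute, from the bottom up, all new blocks and all blocks that contain an edge incident to $\rho$ or to a touched node. There are $O(s\log n)$ of these. Every other block keeps its edges, boundary and data. For preprocessing, build the top tree by $O(n)$ links and then compute each block once. ∎

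### B.2 Repairing a Solution

**Lemma B.2.** *If the current set $D$ is a proper subset of $C_h$, then Add returns an element of $C_h$.*

*Proof.* Take a leaf of $C_h\setminus D$, and let $u$ be its highest ancestor not marked by $D$. By Lemma A.1(a), $\mathrm{best}(u)\in C_h$. The gain of $\mathrm{best}(u)$ is $H(u)$.

If $u$ is the top of $Q_{\mathrm{best}(u)}$, then $H(u)\ge g_h$. Otherwise its sibling $u'$ is the top of its own path. This sibling is marked by $D$, and hence by $C_h$, so $H(u)>H(u')=G(\mathrm{best}(u'))\ge g_h$. The largest gain is thus at least $g_h$.

The leaf $y$ returned by Add equals $\mathrm{best}(v)$ for its highest unmarked ancestor $v$. Hence $G(y)\ge H(v)=\mathrm{gain}(y)\ge g_h$, and $y\in C_h$. ∎

Consider an edit that touches $s$ nodes, and use primes for the new tree. Call a node *clean* if its subtree contains no touched node. A clean node has the same subtree and the same lengths in both trees. For $c\in C_k$, let $u(c)$ be the highest node of the old tree below which $c$ is the only center.

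**Lemma B.3.** *Let $h=\min\{k+s,n'\}$. If $c\in C_k$ and $u(c)$ is clean, then $c\in C'_h$.*

*Proof.* By Lemma A.1(a), $c=\mathrm{best}(u(c))$. With $C_0=\emptyset$,
$$H(u(c))=P(C_k)-P(C_k-c)\ge P(C_k)-P(C_{k-1})=g_k .$$
As $u(c)$ is clean, $G'(c)\ge g_k$.

Now consider the minimal nodes of $\{v:H'(v)\ge g_k\}$. The clean ones are also minimal for the old tree, so by Lemma A.1(b) there are at most $k$ of them. The others have disjoint subtrees that each contain a touched node, so there are at most $s$ of them. By Lemma A.1(b) again, at most $k+s$ leaves have $G'\ge g_k$. Hence $c\in C'_h$. ∎

### B.3 Proving Theorem 5.1

We hold $C_k$ in the structure of Lemma B.1. The initial set is found by computing and sorting the values $G(y)$, and (1) gives its cost. By A.2, the sets $C_k$ are optimal and their partitions form a hierarchy. We also keep the Euler tour of $T$ in a balanced search tree with counts of leaves and centers. In $O(\log n)$ time this supports a link or a cut, finding a leaf below a node, and finding the closest center on either side of a leaf.

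**Changing the level.** The sets $C_k$ are nested and are the unique maximizers of $P$. So opening the answer to Add gives $C_{k+1}$, and closing the answer to Drop gives $C_{k-1}$.

**Edits.** For each touched node of the old tree, choose a leaf below it. Select the closest center at or to the left of this leaf, and the closest center at or to its right, where these exist. Then close all selected centers, of which there are at most $2s$.

If $u(c)$ is not clean, then $L(u(c))$ is an interval that contains a chosen leaf and has $c$ as its only center. So $c$ was selected. By Lemma B.3, all remaining centers lie in $C'_h$.

Apply the edit, and open the answer to Add until there are $h$ centers. By Lemma B.2 the result is $C'_h$. Finally, lower the level to $k$. This takes $O(s)$ center operations and $O(s\log^2n)$ time.

**One swap per point update.** The sets $C_k$ depend only on the current tree and ids. Deleting a point and lowering a mass are the reverses of inserting a point and raising a mass, so it suffices to treat the latter two. Suppose the mass of $x$ rises by $\delta>0$, from zero if $x$ is new. Let $C$ and $C'$ be the old and new solutions.

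Let $\Phi$ be the left side of (1) on the new tree with the old masses. Then $C$ minimizes $\Phi$ among $k$-sets of old points, and $C'$ is the unique minimizer of $\Phi(\cdot)+\delta\,d(x,\cdot)$ among all $k$-sets. Let $y\in C'$ be a center nearest to $x$, choosing $y=x$ if $x\in C'$.

If $y\in C$, then $C'$ consists of old points. So $\Phi(C)\le\Phi(C')$ and $d(x,C)\le d(x,C')$, which gives $C'=C$.

Otherwise, let $c$ be paired with $y$ by Lemma A.2. By (1),
$$\Phi(C-c+y)+\Phi(C'-y+c)\le\Phi(C)+\Phi(C').$$
The set $C'-y+c$ consists of old points, so $\Phi(C'-y+c)\ge\Phi(C)$. Hence $\Phi(C-c+y)\le\Phi(C')$. Also $d(x,C-c+y)\le d(x,y)=d(x,C')$. By uniqueness, $C'=C-c+y$. ∎
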